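# Staircase Compatibility under Budget Constraints and the Approximability of Min-Max Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

The clique problem with multiple-choice constraints under staircase compatibility has a totally unimodular formulation. We study what remains of its tractability when $K$ budget constraints with non-negative coefficients are added. For instances with $N$ nodes and fixed $\varepsilon>0$, we give a randomized quasi-polynomial algorithm that either proves infeasibility or returns a selection satisfying all compatibility constraints. This selection exceeds each budget by a factor of at most $O(\log^{10}N\,\log 2K)$, and its cost under any given non-negative linear objective is at most $1+\varepsilon$ times the optimum. In polynomial time, the factor is $O(N^{\gamma}\log 2K)$ for every fixed $\gamma>0$. As a consequence, the min-max $s$-$t$ cut problem with $K$ non-negative scenarios can be approximated within the same factors, on directed as well as undirected graphs. The previous guarantees known to us are polynomial in $K$ or $N$, while an almost logarithmic factor is known to be unavoidable under a standard complexity assumption. We derive corresponding results for peak loads in time-indexed project scheduling and for min-max correlation clustering on weighted graphs.

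**Keywords:** Staircase Compatibility, Budget Constraints, Min-Max Cut, Randomized Rounding, Lift-and-Project, Scheduling

**Mathematics Subject Classification:** 90C27 - 68W25 - 90C47 - 90B35

## 1 Introduction

Many combinatorial problems can be solved efficiently because all of their constraints are implications

$$y_p\le y_q \tag{1}$$

between binary variables. Bärmann, Gellermann, Merkert and Schneider [BGMS18] identified *staircase compatibility* as a common source of such models. One element has to be chosen from each of several ordered sets, and the compatibilities between any two sets form a staircase matrix. Passing from the selection variables $x_v$ to their partial sums turns the problem into a system of the form (1).

In applications, this structure usually comes together with *budget constraints*

$$\sum_{v} w^k_v\,x_v\le 1\qquad(k=1,\dots,K) \tag{2}$$

with non-negative coefficients. Resource capacities in project scheduling are one example [MSSU03]. Another is the timetabling problem of [BGMS18], which minimizes the largest power consumption over all averaging intervals. Constraints (2) destroy total unimodularity and make the problem NP-hard. For such situations, [BGMS18] proposes to round all partial sums at a common threshold. This heuristic preserves (1), but it can violate (2) by a polynomial factor. We ask how well (2) can be respected by an algorithm that has to preserve (1) exactly.

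The question is equivalent to a classical one in robust optimization. In the *min-max $s$-$t$ cut problem*, we are given a graph on $N$ nodes and $K$ non-negative weight functions, called scenarios. We look for an $s$-$t$ cut whose largest weight is minimal. The problem is strongly NP-hard already for $K=2$ [ABV08], and minimizing the sum of the scenarios gives a $K$-approximation, see [ABV09]. Kasperski and Zieliński [KZ09] excluded a factor of $\log^{1-\gamma}K$ unless NP has quasi-polynomial algorithms. For undirected graphs in which the scenarios are the stars of the nodes, Charikar, Gupta and Schwartz [CGS17] obtained the factor $O(\sqrt N)$; see also [KMZ19]. Polylogarithmic factors are known for the min-max *path* problem, in quasi-polynomial time [LXZ24], and for some network design problems [TV26]. For cuts in general graphs, all guarantees that we know of are polynomial in $K$ or in $N$.

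We show that the best factor attainable in quasi-polynomial time is polylogarithmic. For every integer $1\le T\le\lceil\log_2N\rceil$, our randomized algorithm runs in expected time $N^{O(T)}$ times a polynomial in the input length. It preserves (1) and violates (2) by a factor of

$$O\big(N^{2/T}\,T^5\,\log^5N\,\log 2K\big).$$

At the same time, it approximates a non-negative linear objective within $1+\varepsilon$ for any fixed $\varepsilon>0$. No assumption is made on the graph or on the structure of the budgets.

The algorithm uses a lifted linear program that supplies a fractional $p$-$q$ cut for each pair of nodes $p,q$. These cuts are rounded recursively and independently. From the results, we rebuild an approximation of the original fractional point by a randomly perturbed max–min formula, and only then apply a threshold. The formula is monotone, so implications survive. The perturbation ensures that each arc depends on only $1+O(1/T)$ pairs on average, so the losses of the $T$ levels multiply to a constant.

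Several ingredients have well-known origins. The relaxation is in the style of [SA90, LS91]. The max–min formula is the one from the lattice version of the Stone–Weierstrass theorem. Our two estimates for exponential perturbations adapt arguments from [KV05] and [MPX13]. Exponential moments are propagated through a recursive rounding in [LXZ24], where a path can be split into two subpaths. Cuts in general graphs have no such splitting, and the perturbed formula is our replacement for it.

Section 2 defines the problem and relates it to cuts. Section 3 contains the relaxation, the rounding theorem and the resulting algorithm. Section 4 treats the applications, and Section 5 lists remaining questions.

## 2 Staircase Compatibility under Budget Constraints

We first recall the setting of [BGMS18].

**Definition 2.1** (Staircase Instances). *Let $G=(V,E)$ be a graph whose nodes are partitioned into stable sets $V_1,\dots,V_m$, each ordered as $v_{i,1}<\dots<v_{i,n_i}$. A* selection *is a clique with one node in every $V_i$. The instance is* staircase *if the following holds for all $i\ne l$:*

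- *the neighbours in $V_l$ of any node of $V_i$ form an interval;*
- *if $v<v'$ in $V_i$, $u<u'$ in $V_l$ and $\{v,u'\},\{v',u\}\in E$, then $\{v,u\},\{v',u'\}\in E$.*

Nodes without a neighbour in some other subset can be deleted, and we assume that this has been done exhaustively.

**Definition 2.2** (Budgets). *A* budgeted staircase instance *has in addition a cost vector $c\in\mathbb Q^V_{\ge0}$ and weights $w^1,\dots,w^K\in\mathbb Q^V_{\ge0}$. The* load *of a selection $C$ is $\max_k w^k(C)$. The task is to find a selection of minimum cost among those of load at most $1$.*

The next example shows that both the rounding and the relaxation of [BGMS18] have to be changed.

**Example 2.3.** *Take $n$ subsets with $n$ nodes each. Let $w^k$ be $1$ on the $k$-th node of every subset and $0$ elsewhere. The point $x\equiv1/n$ satisfies (2).*

*If all pairs are compatible, this point is an average of selections of load $1$. Nevertheless, threshold rounding picks the same index in all subsets and produces the load $n=\sqrt{|V|}$. If only nodes with equal indices are compatible, the point is still feasible for the linear relaxation, but every selection has load $n$.*

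### 2.1 Relation to Min-Max Cuts

For a node set $S$ in a digraph, let $\delta^+(S)$ denote the set of arcs leaving $S$. We say that these arcs are *cut* by $S$.

**Definition 2.4** (Budgeted Cuts). *A* budgeted cut instance *consists of a digraph $(U,A)$ on $N\ge2$ nodes without loops or parallel arcs, disjoint sets $U_1,U_0\subseteq U$, forbidden arcs $F\subseteq A$ and vectors $c,w^1,\dots,w^K\in\mathbb Q^A_{\ge0}$. A set $S$ is a* feasible cut *if $U_1\subseteq S\subseteq U\setminus U_0$ and $\delta^+(S)\cap F=\emptyset$. The* cost *of $S$ is $c(\delta^+(S))$, and its* load *is $\max_kw^k(\delta^+(S))$.*

**Proposition 2.5.** *Every budgeted staircase instance can be written as a budgeted cut instance with $N=|V|+m$, such that selections correspond bijectively to feasible cuts with the same cost and load.*

*Conversely, every budgeted cut instance can be transformed in polynomial time into a budgeted staircase instance such that each solution of either instance yields a solution of the other with no larger cost and load.*

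*Proof.* The first part restates the dual-flow formulation of [BGMS18, Proposition 3.2 and Model (9)]. For $1\le j\le n_i+1$, let $y_{ij}=1$ mean that the node chosen from $V_i$ has index at least $j$. By that result, selections correspond to the binary solutions of

$$y_{i,1}=1,\qquad y_{i,n_i+1}=0,\qquad y_{i,j+1}\le y_{ij},\qquad y_{ij}\le y_{l,j'},$$

where $j\le n_i$, $l\ne i$, and $v_{l,j'}$ is the smallest neighbour of $v_{i,j}$ in $V_l$. Take the pairs $(i,j)$ as nodes. The equations define $U_1$ and $U_0$, and each inequality $y_p\le y_q$ becomes a forbidden arc $(p,q)$. Add an arc from $(i,j)$ to $(i,j+1)$ with the cost and weights of $v_{i,j}$. It is cut exactly if $v_{i,j}$ is chosen.

For the converse, give each node $u$ a choice $y_u\in\{0,1\}$ and each arc $a=(u,v)$ a choice $z_a\in\{0,1,2\}$. Declare the pairs $(y_u,z_a)=(1,0)$ and $(y_v,z_a)=(0,2)$ incompatible. These relations are staircase. Put the cost and weights of $a$ on the value $z_a=1$. Delete this value if $a\in F$, and delete the values excluded by $U_1$ and $U_0$. The value $z_a=1$ is forced if $y_u=1$ and $y_v=0$, and it can be avoided otherwise. □

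The following lower bound therefore applies to both problems. It is due to Kasperski and Zieliński [KZ09]. We recall the argument because we need the bound in terms of $NK$ and for quasi-polynomial algorithms.

**Proposition 2.6.** *Let $0<\gamma<1$. Unless NP has randomized quasi-polynomial algorithms, no such algorithm approximates the min-max $s$-$t$ cut problem within $(\log NK)^{1-\gamma}$.*

*Proof.* Given a 3-CNF formula with $m$ clauses, let $D_1$ consist of $m$ parallel $s$-$t$ paths whose arcs are labelled with the literals of the clauses. Scenarios will be arc sets with unit weights. Those of $D_1$ are the pairs of arcs with complementary labels. Obtain $D_{j+1}$ by replacing each arc of $D_1$ with a copy of $D_j$. A scenario of $D_{j+1}$ is the union of two scenarios from copies with complementary labels.

If the formula is satisfiable, we cut each path at a true literal, and induction gives a cut of load at most $1$. If it is not, every cut separates the ends of two copies with complementary labels, so its load in $D_j$ is at least $2^j$. As $\log NK=O(2^j\log m)$, it suffices to take $2^j=\Theta((\log m)^{1/\gamma})$. □

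## 3 Structural Properties

Throughout this section, we fix a budgeted cut instance. The sets $U_1,U_0,F$ and the cost $c$ will only be needed in Theorem 3.8.

### 3.1 A Lifted Relaxation

**Definition 3.1.** *Let $Q_0$ be the cone of all $(\mu,y,x)\in\mathbb R\times\mathbb R^U\times\mathbb R^A$ with*

$$0\le y_v\le\mu,\qquad 0\le x_a\le\mu,\qquad x_{(u,v)}\ge y_u-y_v,\qquad w^k\cdot x\le\mu$$

*for all nodes, arcs and budgets. For $r\ge1$, let $Q_r$ consist of those $(\mu,y,x)\in Q_0$ such that for all nodes $p\neq q$ there is a point $(\mu',y',x')\in Q_{r-1}$ with*

$$y'_p=\mu',\qquad y'_q=0,\qquad \mu'\ge y_p-y_q,\qquad x'\le x. \tag{3}$$

*Finally, let $P_r:=\{(y,x)\mid(1,y,x)\in Q_r\}$.*

Unfolding the recursion describes $P_r$ by a linear program with $N^{O(r+1)}K$ variables and constraints. Whenever an algorithm is given a point of $P_r$, it is also given the values of these auxiliary variables.

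**Proposition 3.2.** *Every binary point of $P_0$ lies in all $P_r$. Moreover, if $(y,x)\in P_r$ with $r\ge1$ and $y_p>y_q$, then there is a point $(y^{pq},x^{pq})\in P_{r-1}$ with*

$$y^{pq}_p=1,\qquad y^{pq}_q=0,\qquad (y_p-y_q)\,x^{pq}\le x. \tag{4}$$

*Proof.* The first claim follows by induction: in (3), use the point itself if $y_p-y_q=1$ and the zero vector otherwise. For the second, divide the point in (3) by $\mu'>0$. □

Our main structural result says that the points of $P_T$ can be rounded with almost no increase of the arc marginals and with a small load.

**Theorem 3.3.** *Let $T\ge1$ and $1/\varepsilon\ge2$ be integers. There is a number*

$$\alpha=O\big(\varepsilon^{-7}\,(N^2/\varepsilon)^{1/T}\,T^5\,\log^5(N/\varepsilon)\,\log(K/\varepsilon)\big)$$

*such that from any $(y,x)\in P_T$ one can sample a set $S\subseteq U$ with the following properties.*

1. *The set $S$ always contains all nodes with $y_v=1$, contains no node with $y_v=0$, and cuts no arc with $x_a=0$.*
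2. *For all nodes $p,q$, we have $\Pr[p\in S,\ q\notin S]\ge y_p-y_q-\varepsilon$.*
3. *There is an event $\mathcal S$ of probability at least $1-2\varepsilon$ on which $S$ has load at most $\alpha$, and which satisfies $\Pr[\mathcal S\text{ and }a\in\delta^+(S)]\le e^{2\varepsilon}x_a$ for all $a\in A$.*

*The expected running time is $(NT/\varepsilon)^{O(T)}$ times a polynomial in the encoding length of the given point.*

The proof takes up the next three subsections.

### 3.2 The Rounding Procedure

We use the parameters

$$\eta:=\frac{\varepsilon}{4T},\qquad \ell:=\Big\lceil\ln\frac{24N^5}{\varepsilon}\Big\rceil,\qquad Z:=\Big\lceil\Big(\frac{2N^2}{\varepsilon}\Big)^{1/T}\Big\rceil,\qquad \Delta:=\frac{60\,\ell^2}{\varepsilon\eta^2},$$

$$\tau:=\frac{9\Delta}{\eta},\qquad \Gamma:=\frac{10\Delta\ell}{\eta},\qquad M:=\frac{\Delta^2}{\ell},\qquad L:=3ZM,\qquad L':=L+2\Gamma.$$

Here $L$ is the number of possible thresholds, $M$ is the width of a window of thresholds, and $\Gamma$ bounds the effect of the perturbation. All parameters except $\eta$ are integers. We have $\eta\le1/8$, $Z\ge2$ and

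$$\Gamma-1\ge\tau\ell,\qquad \eta M=6\Gamma/\varepsilon,\qquad 2\Gamma\le M,\qquad L'\le(1+\eta)L. \tag{5}$$

The procedure $\mathrm{Round}_r(y,x)$ takes a point of $P_r$, where $0\le r\le T$. For $r=0$, it returns $\{v\mid y_v=1\}$. For $r\ge1$, it performs four steps.

**Step 1: Threshold and window.** Draw $\lambda$ uniformly from $\{1,\dots,L\}$ and then $b$ uniformly from $\{\lambda-M,\dots,\lambda-1\}$. Put $h_v:=L'y_v-\Gamma$, and let $g_v$ be the point of $[b-\Gamma,\,b+M+\Gamma]$ closest to $h_v$.

**Step 2: Samples.** For each pair $(p,q)\in U^2$, let $k_{pq}:=\lfloor\max\{g_p-g_q,0\}\rfloor$. Make $k_{pq}$ independent calls to $\mathrm{Round}_{r-1}(y^{pq},x^{pq})$. We call the resulting sets the *samples of $(p,q)$*. Let $n_{pq}(v)$ be the number of these samples that do not contain $v$.

**Step 3: Perturbation.** Draw independent exponential variables $\xi_p$ and $\zeta_p$ with mean $\tau$ for all $p\in U$. We call them the *noise*. Put

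$$f_{pq}(v):=g_p+\xi_p-\zeta_q-n_{pq}(v),\qquad \Phi(v):=\max_{p\in U}\ \min_{q\in U}\ f_{pq}(v).$$

**Step 4: Output.** If all noise variables are at most $\Gamma-1$, return $S:=\{v\mid\Phi(v)\ge\lambda\}$. Otherwise return $S:=\{v\mid h_v\ge\lambda\}$.

Step 2 is well defined because $k_{pq}>0$ implies $y_p>y_q$. In that case $k_{pq}\le L'(y_p-y_q)$, so (4) and (5) give

$$k_{pq}\,x^{pq}\le L'x\qquad\text{and}\qquad k_{pq}\le 2M. \tag{6}$$

Pairs without samples are omitted from all expressions involving $x^{pq}$. The output depends on the noise only through the comparisons with $\Gamma-1$ and the integer parts of $g_p+\xi_p-\zeta_q$, so its digits can be generated as needed.

**Lemma 3.4.** *Every call satisfies Property 1 of Theorem 3.3 with respect to its own input. For $r\ge1$, the following also holds.*

*(a) If $h_v\ge\lambda+\Gamma$, then $v\in S$. If $h_v\le\lambda-\Gamma$, then $v\notin S$.*

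*(b) Let $a=(u,v)$ be an arc. Let $p^*$ maximize $\min_qf_{pq}(u)$, and let $q^*$ minimize $f_{p^*q}(v)$. Then $\Phi(u)-\Phi(v)$ is at most the number of samples of $(p^*,q^*)$ that cut $a$.*

*Proof.* For (b), note that $\Phi(u)\le f_{p^*q^*}(u)$ and $\Phi(v)\ge f_{p^*q^*}(v)$. Hence $\Phi(u)-\Phi(v)\le n_{p^*q^*}(v)-n_{p^*q^*}(u)$, which is at most the stated number.

We prove the other claims by induction on $r$. An arc $(u,v)$ with $x_{(u,v)}=0$ satisfies $y_u\le y_v$. This settles $r=0$ as well as the second case of Step 4.

Now let $r\ge1$, and let all noise variables be at most $\Gamma-1$. By induction, $n_{pq}(p)=0$ and $n_{pq}(q)=k_{pq}$. Choosing $p=v$ shows that $\Phi(v)\ge g_v-(\Gamma-1)$. For any $p$, choosing $q=v$ gives $f_{pv}(v)\le g_p-k_{pv}+\Gamma-1<g_v+\Gamma$. Thus

$$|\Phi(v)-g_v|<\Gamma.$$

The interval in Step 1 contains $[\lambda-\Gamma,\lambda+\Gamma]$, so (a) follows. It covers the nodes with $y_v=1$, where $h_v=L+\Gamma$, and those with $y_v=0$, where $h_v=-\Gamma$.

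Finally, let $x_a=0$. Then $x_a^{pq}=0$ for all pairs with samples, so no sample cuts $a$. By (b), neither does $S$. □

### 3.3 Each Arc Depends on Few Pairs

Fix a call with $r\ge1$ and condition on $b$. The samples, the noise and $\lambda$ are then independent. The pair $(p^*,q^*)$ of Lemma 3.4 depends on the samples. We will enclose it in a small set of pairs that depends only on the noise.

Let $\bar n_{pq}(v)$ be the expectation of $n_{pq}(v)$. Define $\bar f_{pq}$ like $f_{pq}$, with $\bar n$ in place of $n$, and put $\bar f_p:=\min_q\bar f_{pq}$. We call $(p,q)$ *eligible* for the arc $a=(u,v)$ if

$$\bar f_p(u)\ge\max_{p'}\bar f_{p'}(u)-2\Delta\qquad\text{and}\qquad \bar f_{pq}(v)\le\bar f_p(v)+2\Delta. \tag{7}$$

Let $\Pi_a$ be the set of eligible pairs.

**Lemma 3.5.** *For every $b$ and every arc $a$,*

$$\mathbb E\,|\Pi_a|\le e^{\eta}\qquad\text{and}\qquad\Pr\big[\,|\Pi_a|>\ell^2\,\big]\le(N+1)e^{-\ell}.$$

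*Proof.* Say that $(p,q)$ *wins* if $p$ is the unique maximizer of $\bar f_{p'}(u)$ over $p'$, and $q$ is the unique minimizer of $\bar f_{pq'}(v)$ over $q'$. At most one pair wins.

Suppose that $(p,q)$ is eligible, and raise $\zeta_q$ by $3\Delta$. Then $q$ becomes the unique minimizer. No value $\bar f_{p'}(u)$ increases, and $\bar f_p(u)$ decreases by at most $3\Delta$. If we now raise $\xi_p$ by $6\Delta$, the pair wins. This translation multiplies the density of the noise by $e^{-9\Delta/\tau}=e^{-\eta}$. Therefore

$$\Pr[(p,q)\text{ is eligible}]\le e^\eta\,\Pr[(p,q)\text{ wins}],$$

and summing over all pairs proves the first bound.

For the second bound, consider numbers $d_i+e_i$, where the $d_i$ are fixed and the $e_i$ are independent exponential variables with mean $\tau$. We claim that the probability of having more than $\ell$ of them within $2\Delta$ of the largest is at most $e^{-\ell}$. We may assume that there are more than $\ell$ numbers. Condition on the index set of the $\ell$ largest and on the values of all others, and let $z$ be the largest of the latter. The top $\ell$ numbers are then independent. By memorylessness, each is distributed as $\max\{z,d_i\}$ plus an exponential variable with mean $\tau$. So all of them are at most $z+2\Delta$ with probability at most $(2\Delta/\tau)^\ell\le e^{-\ell}$, as claimed.

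Apply the claim to the numbers $\bar f_p(u)$, $p\in U$, with $\zeta$ fixed. For each $p$, also apply it to the numbers $-\bar f_{pq}(v)$, $q\in U$, with $\xi$ fixed. Outside these $N+1$ events, at most $\ell$ nodes $p$ satisfy the first condition in (7), and for each of them at most $\ell$ nodes $q$ satisfy the second. □

We say that a call is *good* if

- all its noise variables are at most $\Gamma-1$,
- $|n_{pq}(v)-\bar n_{pq}(v)|\le\Delta$ for all $p,q,v$, and
- $|\Pi_a|\le\ell^2$ for all arcs $a$.

By (5), each noise variable is too large with probability at most $e^{-\ell}$. By Hoeffding's inequality [Hoe63], a sum of at most $2M$ independent binary variables deviates from its mean by more than $\Delta$ with probability at most $2e^{-\Delta^2/M}=2e^{-\ell}$. Hence, for every $b$, the call fails to be good with probability at most

$$\big(2N+2N^3+N^2(N+1)\big)e^{-\ell}\le6N^3e^{-\ell}\le\beta:=\frac{\varepsilon}{4N^2}. \tag{8}$$

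In a good call, $f$ and $\bar f$ differ by at most $\Delta$ everywhere. The pair $(p^*,q^*)$ of Lemma 3.4(b) is then eligible for $a$.

### 3.4 Concentration of the Load

Given $b$, the threshold $\lambda$ lies in the window

$$W_b:=\{b+1,\dots,b+M\}\cap\{1,\dots,L\}.$$

Each possible pair $(b,\lambda)$ has probability $1/(LM)$. For any quantity $X(\lambda)$ determined by the call, we thus have

$$\mathbb E\,X=\frac1{LM}\sum_b\mathbb E_b\Big[\sum_{\lambda\in W_b}X(\lambda)\Big], \tag{9}$$

where $\mathbb E_b$ is the expectation over the samples and the noise for the given $b$.

By Lemma 3.4(a), an arc $a=(u,v)$ can only be cut if $\lambda$ lies in

$$J_a:=\mathbb Z\cap(h_v-\Gamma,\ h_u+\Gamma).$$

We have $|J_a|\le L'x_a+3\Gamma$. Call $a$ *long* if $L'x_a\ge3\Gamma/\varepsilon$ and *short* otherwise. For a long arc,

$$|J_a|\le(1+\varepsilon)L'x_a\qquad\text{and}\qquad\sum_b|J_a\cap W_b|\le(1+\varepsilon)ML'x_a. \tag{10}$$

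Let $A_b$ be the set of short arcs with $J_a\cap W_b\ne\emptyset$. For a short arc, $J_a$ consists of at most $6\Gamma/\varepsilon=\eta M$ consecutive integers, and so

$$|\{b\mid a\in A_b\}|\le(1+\eta)M. \tag{11}$$

For the analysis, we divide the cut arcs of each call into *regular* and *exceptional* ones. If $r=0$ or if the call is not good, all cut arcs are exceptional. In a good call, all long cut arcs are regular.

It remains to classify a short arc $a$ in a good call. Among the samples of the pairs in $\Pi_a$, let $\rho_a$ count those in which $a$ is a regular cut arc, and let $\sigma_a$ count those in which it is an exceptional one. By Lemma 3.4(b), $\Phi(u)-\Phi(v)\le\rho_a+\sigma_a$. Thus at most $\rho_a+\sigma_a$ integers $\lambda\in W_b$ lead to $a$ being cut. We declare $a$ regular for the smallest $\rho_a$ of these values, or for all of them if there are fewer. For the remaining values, of which there are at most $\sigma_a$, it is exceptional.

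This classification depends only on the random choices of the call and of its descendants. We first show that exceptional arcs die out.

**Lemma 3.6.** *In a call at level $r$, each arc is exceptional with probability at most $\pi_r:=2\beta+Z^{-r}$.*

*Proof.* For $r=0$, there is nothing to prove. Let $r\ge1$. A long arc is exceptional with probability at most $\beta$. Let $a$ be short. Since $\Pi_a$ is independent of the samples, (6), Lemma 3.5 and the induction hypothesis give $\mathbb E_b\,\sigma_a\le e^\eta\cdot2M\cdot\pi_{r-1}$. By (8), (9) and (11), the arc is exceptional with probability at most

$$\beta+\frac{(1+\eta)M\cdot 2e^\eta M}{LM}\,\pi_{r-1}\ \le\ \beta+\frac{3M}{L}\,\pi_{r-1}\ =\ \beta+\frac{\pi_{r-1}}Z\ \le\ \pi_r.\qquad\square$$

Next, we bound the weight of the regular arcs. Call $w\in\mathbb R^A_{\ge0}$ *admissible* if $w\cdot x\le1$ for all $(y,x)\in P_0$. The vectors $w^k$ and the unit vectors are admissible. Setting entries of an admissible vector to zero keeps it admissible. Put

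$$\theta:=\frac{\eta}{3L'\ell^2},\qquad \varphi(z):=e^{\theta z}-1,\qquad \kappa_r:=(1+\varepsilon)e^{4\eta r}.$$

For $r\le T$, we have $\kappa_r\le e^{2\varepsilon}\le3$.

**Lemma 3.7.** *Let $R$ be the set of regular cut arcs of $\mathrm{Round}_r(y,x)$. For every admissible $w$,*

$$\mathbb E\,\varphi(w(R))\le\kappa_r\,\theta\;w\cdot x.$$

*Proof.* For $r=0$, the set $R$ is empty. Let $r\ge1$, fix $b$, and write $R(\lambda)$ for the set of regular arcs at threshold $\lambda$. Put $X_b:=\sum_{\lambda\in W_b}w(R(\lambda))$. The function $\varphi$ is superadditive on $\mathbb R_{\ge0}$, so (9) yields

$$\mathbb E\,\varphi(w(R))\le\frac1{LM}\sum_b\mathbb E_b\,\varphi(X_b). \tag{12}$$

Now fix the noise as well. Let $w^{pq}_a:=w_a$ if $a\in A_b$ and $(p,q)\in\Pi_a$, and let $w^{pq}_a:=0$ otherwise. These vectors are admissible and do not depend on the samples. Let $R^{pq}_i$ be the set of regular cut arcs of the $i$-th sample of $(p,q)$. Our classification gives

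$$X_b\le\sum_{a\text{ long}}w_a|J_a\cap W_b|+\sum_{p,q}\sum_{i=1}^{k_{pq}}w^{pq}(R^{pq}_i). \tag{13}$$

This also holds if the call is not good, since then $X_b=0$.

The terms of the double sum are independent. By induction, each satisfies

$$\mathbb E\,e^{\theta w^{pq}(R_i^{pq})}\le1+\kappa_{r-1}\theta\,w^{pq}\cdot x^{pq}\le\exp\big(\kappa_{r-1}\theta\,w^{pq}\cdot x^{pq}\big).$$

Multiplying these bounds and using $k_{pq}x^{pq}\le L'x$, we obtain $\mathbb E_b[e^{\theta X_b}\mid\xi,\zeta]\le e^{\theta Y_b}$ with

$$Y_b:=\sum_{a\text{ long}}w_a|J_a\cap W_b|+\kappa_{r-1}L'\sum_{a\in A_b}w_ax_a|\Pi_a|.$$

Suppose that $|\Pi_a|\le\ell^2$ for all arcs. Then (10) and admissibility give $Y_b\le3L'\ell^2\,w\cdot x\le3L'\ell^2$, that is, $\theta Y_b\le\eta$. Since $e^z-1\le e^\eta z$ for $0\le z\le\eta$, it follows that

$$\mathbb E_b[\varphi(X_b)\mid\xi,\zeta]\le e^\eta\,\theta\,Y_b. \tag{14}$$

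If some $|\Pi_a|$ exceeds $\ell^2$, the call is not good, so $X_b=0$ and (14) holds as well.

We now average over the noise and sum over $b$. By (10), (11) and Lemma 3.5,

$$\sum_b\mathbb E_b\,Y_b\le(1+\varepsilon)ML'\sum_{a\text{ long}}w_ax_a+\kappa_{r-1}e^{\eta}(1+\eta)ML'\sum_{a\text{ short}}w_ax_a\le\kappa_{r-1}e^{2\eta}ML'\,w\cdot x.$$

Combining this with (12), (14) and $L'\le e^\eta L$ gives $\mathbb E\,\varphi(w(R))\le\kappa_{r-1}e^{4\eta}\theta\,w\cdot x$, as required. □

*Proof of Theorem 3.3.* Let $S:=\mathrm{Round}_T(y,x)$. Property 1 is part of Lemma 3.4.

By Lemma 3.4(a), we have $p\in S$ and $q\notin S$ whenever $L'y_q<\lambda\le L'y_p-2\Gamma$. At least $L'(y_p-y_q)-3\Gamma$ integers satisfy this condition, and all of them lie in $\{1,\dots,L\}$. Since $3\Gamma/L\le\varepsilon$, Property 2 follows.

Put $\alpha:=\theta^{-1}\ln(1+K/\varepsilon)$. As $\theta^{-1}=O(Z\ell^5\varepsilon^{-2}\eta^{-5})$, this number has the stated order. Let $\mathcal S$ be the event that the top call has no exceptional arc and that $w^k(R)\le\alpha$ for all $k$. By Lemma 3.6, an exceptional arc exists with probability at most $N^2(2\beta+Z^{-T})\le\varepsilon$. By Lemma 3.7 and Markov's inequality,

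$$\Pr[w^k(R)>\alpha]\le\frac{3\theta}{\varphi(\alpha)}\le\frac\varepsilon K.$$

Hence $\Pr[\mathcal S]\ge1-2\varepsilon$. On $\mathcal S$, we have $\delta^+(S)=R$, so the load is at most $\alpha$. Lemma 3.7 for a unit vector, together with $\varphi(1)\ge\theta$, gives $\Pr[a\in R]\le e^{2\varepsilon}x_a$. This proves Property 3.

Each call makes at most $2MN^2$ further calls, which gives the running time. □

We can now state the algorithmic result.

**Theorem 3.8.** *Fix $\varepsilon_0\in(0,1]$. There is a randomized algorithm that, given a budgeted cut instance and an integer $1\le T\le\lceil\log_2N\rceil$, does one of the following.*

- *It reports correctly that no feasible cut has load at most $1$.*
- *It returns a feasible cut of load $O(N^{2/T}T^5\log^5N\,\log2K)$ whose cost is at most $1+\varepsilon_0$ times the cost of every feasible cut of load at most $1$.*

*Its expected running time is $N^{O(T)}$ times a polynomial in the input length. The same holds for budgeted staircase instances, with $N=|V|+m$.*

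*Proof.* Minimize $c\cdot x$ over all $(y,x)\in P_T$ with $y=1$ on $U_1$, $y=0$ on $U_0$ and $x=0$ on $F$. By Proposition 3.2, this linear program is a relaxation. If it is infeasible, we report the first outcome.

Otherwise, apply Theorem 3.3 to an optimal solution, with $1/\varepsilon=\lceil12/\varepsilon_0\rceil$. The result is always a feasible cut. Conditional on $\mathcal S$, its expected cost is at most $e^{2\varepsilon}(1-2\varepsilon)^{-1}c\cdot x$. By Markov's inequality, with probability at least $(1-2\varepsilon)\varepsilon/(1+\varepsilon)$, its load is at most $\alpha$ and its cost is at most

$$\frac{(1+\varepsilon)e^{2\varepsilon}}{1-2\varepsilon}\,c\cdot x\le e^{6\varepsilon}\,c\cdot x\le(1+\varepsilon_0)\,c\cdot x.$$

Both conditions can be checked, so we repeat the rounding until they hold. The statement for staircase instances follows from Proposition 2.5. □

## 4 Applications

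We use two choices of $T$. A sufficiently large constant gives polynomial time, and $T=\lceil\log_2N\rceil$ gives a polylogarithmic factor. All algorithms in this section are randomized, and all running times are expected ones.

### 4.1 Min-Max Cuts and Peak Loads

**Corollary 4.1.** *The min-max $s$-$t$ cut problem with $K$ non-negative scenarios on a directed or undirected graph with $N$ nodes can be approximated*

- *within $O(\log^{10}N\,\log2K)$ in quasi-polynomial time, and*
- *within $O(N^\gamma\log2K)$ in polynomial time, for every fixed $\gamma>0$.*

*The same holds for minimizing the load of a selection in a staircase instance.*

*Proof.* Replace each undirected edge by two opposite arcs, merge parallel arcs and scale the weights to integers. Whether a feasible cut exists, and whether one of load $0$ exists, are reachability questions. If the optimum is positive, run the algorithm of Theorem 3.8 with the weights $w^k/C$ for $C=1,2,4,\dots$ until it returns a cut. At that point, $C$ is at most twice the optimum. □

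By Proposition 2.6, and under its assumption, the first bound is optimal up to the exponent of the logarithm.

**Project Scheduling.** Suppose that each task has an explicitly listed finite set of starting times and that pairs of tasks are subject to minimum and maximum time lags. This is a staircase instance [BGMS18, Section 2.1]. Let each starting time have an arbitrary non-negative cost and an arbitrary non-negative consumption of each resource in each period. Every pair of a resource and a period has a positive capacity and gives one budget. Theorem 3.8 then reads as follows.

**Corollary 4.2.** *Fix $\varepsilon_0>0$. Consider such a project with $n\ge2$ starting times in total and $K$ capacity constraints, and assume that it has a feasible schedule. In quasi-polynomial time, one can find a schedule that uses only listed starting times, meets all time lags, costs at most $1+\varepsilon_0$ times the optimum and exceeds each capacity by a factor of $O(\log^{10}n\,\log2K)$. For fixed $\gamma>0$, the factor $O(n^\gamma\log2K)$ is attainable in polynomial time.*

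The sets of starting times may have arbitrary gaps, and both the capacities and the consumption profiles may vary over time.

**Energy-Efficient Timetabling.** Problem (11) of [BGMS18] minimizes the maximum of non-negative linear functions over a staircase instance, with one function per averaging interval. Corollary 4.1 applies to it directly. All dwell, headway and connection times are met exactly, and the peak power is within the stated factors of the optimum.

### 4.2 Min-Max Multicut and Correlation Clustering

Theorem 3.3 also applies to partitioning problems. Let $U$ be a set of $N$ nodes, and let each scenario $k$ assign non-negative weights $w^{k,+}$ and $w^{k,-}$ to the unordered pairs of nodes. The *disagreement* of a partition in scenario $k$ is the $w^{k,+}$-weight of the separated pairs plus the $w^{k,-}$-weight of the other pairs. Some pairs may be required to be separated. The task is to minimize the largest disagreement.

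With one scenario for the star of each node, this is min-max correlation clustering [PM16], and it includes min-max multicut. For these problems on weighted graphs, the factor $O(\sqrt N)$ of [CGS17] is the best that we know of.

We use Bourgain's embedding theorem in the following form [Bou85, LLR95]. There is an absolute constant $c_0>0$ such that, for every semimetric $d$ on $U$, one can sample in polynomial time a set $B\subseteq U$ with

$$\mathbb E\,|d(p,B)-d(q,B)|\ge c_0\,d_{pq}/\log N\qquad\text{for all }p,q\in U. \tag{15}$$

Here we put $d(\cdot,\emptyset):=1$.

**Corollary 4.3.** *The largest disagreement can be approximated within $(\log N)^{O(1)}\log2K$ in quasi-polynomial time, and within $O(N^\gamma\log2K)$ in polynomial time for every fixed $\gamma>0$.*

*Proof.* An optimum of $0$ is detected by computing the components formed by the pairs that have a positive weight in some $w^{k,+}$. Otherwise, we try scalings by powers of two as before. It suffices to give a linear program that is feasible if the optimum is at most $1/2$, and to round any of its solutions.

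Let $(U,A)$ be the complete digraph, and give both arcs between $u$ and $v$ the weight $w^{k,+}_{uv}$. We look for a semimetric $d$ with values in $[0,1]$ that equals $1$ on the required pairs and satisfies

$$\sum_{\{u,v\}}\big(w^{k,+}_{uv}d_{uv}+w^{k,-}_{uv}(1-d_{uv})\big)\le\tfrac12\qquad(k=1,\dots,K).$$

Put $x_{(u,v)}:=d_{uv}$, so that $w^k\cdot x\le1$. For all $p\ne q$, we further require a point $(d_{pq},y',x')\in Q_{T-1}$ with $y'_p=d_{pq}$, $y'_q=0$ and $x'\le x$.

The binary semimetric of a partition with disagreement at most $1/2$ is feasible. If it separates $p$ and $q$, take $x'=x$ and let $y'$ be the incidence vector of the part containing $p$; Proposition 3.2 applies. Otherwise, take the zero vector.

Given a solution $d$, draw $B$ as in (15) and put $y_v:=d(v,B)$. Since $y_p-y_q\le d_{pq}$, we have $(y,x)\in P_T$. Apply Theorem 3.3 with $\varepsilon=\Theta(1/\log N)$, chosen such that $\varepsilon\le c_0/(12\log N)$. By Properties 2 and 3, for any pair with $d_{pq}\ge1/2$, the resulting set separates the pair and has load at most $\alpha$ with probability at least

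$$\frac{c_0}{2\log N}-3\varepsilon\ge\frac{c_0}{4\log N}.$$

Repeat this experiment $O(\log^2N)$ times, keep the sets of load at most $\alpha$, and form the common refinement of the corresponding bipartitions. With probability at least $1/2$, it separates all pairs with $d_{pq}\ge1/2$. If it does not, we start again.

In each scenario, the separated pairs contribute $O(\alpha\log^2N)$. The other pairs have $1-d_{pq}>1/2$ and therefore contribute at most $1$. The two choices of $T$ give the two bounds. □

## 5 Conclusion

We have shown that staircase compatibility remains useful in the presence of arbitrarily many non-negative budget constraints. A logarithmic number of lifting levels allows us to keep all compatibilities, nearly preserve a non-negative cost and lose only a polylogarithmic factor in the budgets. Under the assumption of Proposition 2.6, this determines the quasi-polynomial approximability of the min-max $s$-$t$ cut problem up to the exponent of the logarithm.

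The results are asymptotic. We have not optimized the exponents or the constants, and for few scenarios the elementary factor $K$ remains better. The main open question is whether a polylogarithmic factor can be reached in polynomial time. In particular, we do not know whether $P_T$ already has a polylogarithmic integrality gap for some constant $T$.

## References

[ABV08] Hassene Aissi, Cristina Bazgan, and Daniel Vanderpooten. Complexity of the min–max (regret) versions of min cut problems. *Discrete Optimization*, 5(1):66–73, 2008.

[ABV09] Hassene Aissi, Cristina Bazgan, and Daniel Vanderpooten. Min–max and min–max regret versions of combinatorial optimization problems: A survey. *European Journal of Operational Research*, 197(2):427–438, 2009.

[BGMS18] Andreas Bärmann, Thorsten Gellermann, Maximilian Merkert, and Oskar Schneider. Staircase compatibility and its applications in scheduling and piecewise linearization. *Discrete Optimization*, 29:111–132, 2018.

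[Bou85] Jean Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel Journal of Mathematics*, 52:46–52, 1985.

[CGS17] Moses Charikar, Neha Gupta, and Roy Schwartz. Local guarantees in graph cuts and clustering. In *Proceedings of IPCO*, 2017.

[Hoe63] Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[KMZ19] Sanchit Kalhan, Konstantin Makarychev, and Timothy Zhou. Correlation clustering with local objectives. In *Advances in Neural Information Processing Systems 32*, 2019.

[KV05] Adam Kalai and Santosh Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3):291–307, 2005.

[KZ09] Adam Kasperski and Paweł Zieliński. On the approximability of minmax (regret) network optimization problems. *Information Processing Letters*, 109(5):262–266, 2009.

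[LLR95] Nathan Linial, Eran London, and Yuri Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 15(2):215–245, 1995.

[LS91] László Lovász and Alexander Schrijver. Cones of matrices and set-functions and 0–1 optimization. *SIAM Journal on Optimization*, 1(2):166–190, 1991.

[LXZ24] Shi Li, Chenyang Xu, and Ruilong Zhang. Polylogarithmic approximations for robust s-t path. In *Proceedings of ICALP*, 2024.

[MPX13] Gary L. Miller, Richard Peng, and Shen Chen Xu. Parallel graph decompositions using random shifts. In *Proceedings of SPAA*, 2013.

[MSSU03] Rolf H. Möhring, Andreas S. Schulz, Frederik Stork, and Marc Uetz. Solving project scheduling problems by minimum cut computations. *Management Science*, 49(3):330–350, 2003.

[PM16] Gregory J. Puleo and Olgica Milenkovic. Correlation clustering and biclustering with locally bounded errors. In *Proceedings of ICML*, 2016.

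[SA90] Hanif D. Sherali and Warren P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3(3):411–430, 1990.

[TV26] Mehrshad Taziki and Ali Vakilian. Approximation algorithms for multi-criteria network design problems. arXiv:2611.04742, 2026.
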